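\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\osc}{\operatorname{osc}}

\title{On the Robustness of the Reward Transferability Condition:\\ Rigidity, Tracy--Widom Laws and a Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their study of adversarial inverse reinforcement learning, Zhang, Zhou and Zhou model an unknown $n\times n$ transition matrix $\fP$ by a flat Dirichlet prior. They prove that the $n-1$ nontrivial singular values of $\fP-I$ lie within $n^{-1/4+o(1)}$ of $1$. We locate each of these singular values to the precision of the local spacing. The $j$-th one equals $1+\gamma_j/\sqrt{2n}+1/(4n)$ up to an error $n^{-7/6+o(1)}\min(j,n-j)^{-1/3}$, where $\gamma_j$ is a semicircle quantile, and the two extreme ones have Tracy--Widom fluctuations. These results extend to all positive i.i.d.\ weights with finite moments. We then determine which symmetric Dirichlet priors are robust. If each row has total concentration $\theta$, all nontrivial singular values tend to $1$ if and only if $\theta/\log n\to\infty$, and they stay away from $0$ if and only if $\theta/\log n$ does. For $\theta$ proportional to $\log n$, the limits of the extreme values are given by a variational problem over weighted directed trees. We also treat priors with arbitrary means, which removes the low-rank restriction on obstacles.
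\end{abstract}

\noindent
{\it Keywords:} Inverse reinforcement learning, random Markov matrix, singular value rigidity, Tracy--Widom law, transferability condition

\section{Introduction}
Inverse reinforcement learning infers a reward from expert behavior \citep{ng2000}. Adversarial inverse reinforcement learning (AIRL) \citep{fu2018} aims at rewards that remain useful when the dynamics change, and the main obstruction is that behavior does not reveal a shaping potential. \citet{zhang2024} approach this problem through the \emph{transferability condition}
\begin{align}\label{rank}
\operatorname{rank}(\mathbf P-I)=n-1,
\end{align}
where $\mathbf P$ is the transition matrix under the expert's policy and $n=|\mathcal S|$ is the number of states. They replace the unobserved $\mathbf P$ by a random matrix $\fP$ with independent flat Dirichlet rows. Their main random matrix result (their Theorem 2) is that the singular values $s_1\ge\dots\ge s_n$ of $W=\fP-I$ satisfy
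\begin{align}\label{old}
s_n(W)=0,\qquad |s_j(W)-1|\prec n^{-1/4}\quad(1\le j\le n-1),
\end{align}
where $\prec$ is a high-probability bound up to factors $n^{o(1)}$. They allow obstacles in a few rows and leave priors of higher rank open.

The exponent in \eqref{old} can be improved by known methods. The norm estimates behind Theorem 1.2 of \citet{bcc2012}, together with Weyl's inequality, give the bound $(2+o(1))n^{-1/2}$. We take this as the benchmark. It does not have the right constant, it says nothing about individual singular values, and it does not cover priors that favor a few successors per state. We therefore ask: \textbf{Where exactly are the singular values of $W$, and for which priors do they stay away from zero?}

For the flat prior, Theorem \ref{thm:flat} gives
\begin{align*}
s_j(W)=1+\frac{\gamma_j}{\sqrt{2n}}+\frac1{4n}+O_\prec\big(n^{-7/6}\min(j,n-j)^{-1/3}\big)
\end{align*}
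for all $j\le n-1$, with Tracy--Widom limits for $j=1$ and $j=n-1$. To first order, $W^\top W$ is an affine function of a Wigner matrix. The second-order term is larger than every spacing in the spectrum and depends on that Wigner matrix, so a norm bound cannot remove it. We show that it is nearly diagonal in the eigenbasis of the first-order term, and we compute its diagonal.

For the second question, the relevant parameter is the total concentration $\theta$ of a Dirichlet row. It measures the effective number of successors of a state, and the flat prior has $\theta=n$. Theorem \ref{thm:info} covers every prior mean $M$ with bounded column sums. When $\theta\gg\log n$, the singular values of $W$ follow those of $M-I$. When $\theta\ll\log n$, the gap $s_{n-1}(W)$ tends to zero whatever $M$ is. For symmetric priors, Theorem \ref{thm:crit} finds the limit of the gap throughout the critical window $\theta\asymp\log n$.

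Section \ref{sec:related} discusses earlier work, and Section \ref{sec:back} sets up the models and quotes the results we use. Section \ref{sec:main} contains the three theorems, and Section \ref{sec:conc} concludes. The lemmas are proved in the appendix.

\section{Related Work\label{sec:related}}
Exact criteria for identifying a reward are given by \citet{cao2021}. Such criteria must involve the actions, since with a single action all rewards produce the same policy. Our subject is the robustness of the matrix condition \eqref{rank}. We neither use nor reprove the argument of \citet{zhang2024} that connects it to AIRL.

The flat prior is the Dirichlet Markov ensemble of \citet{chafai2010}, who proved the quarter-circle law for the singular values of $\sqrt n\,\fP$. \citet{bcc2012} extended this law to general weights, found the limit of $s_2(\sqrt n\,\fP)$, and proved the circular law. Heavy-tailed weights are studied by \citet{bccp2017}. \citet{chatterjee2023} showed that the second smallest singular value of $I-\mathbf P$, taken in $L^2$ of the stationary law, governs the convergence of empirical averages; see also \citet{vanbelle2024} and \citet{xu2026}. We use the Euclidean norm, as in \eqref{old}.

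Several ideas in our proofs come from elsewhere. Theorem \ref{thm:flat} rests on the isotropic local law and rigidity for Wigner matrices \citep{eyy2012,bekyy2014} and on edge universality \citep{leeyin2014}. Lemma \ref{lem:eth} has the form of the eigenstate thermalization estimate of \citet{ces2021}. Their observable is deterministic, whereas ours is built from the same entries as the Wigner matrix. Lemma \ref{lem:stick} is a simple case of eigenvalue sticking, as in \citet{ky2013}. Theorem \ref{thm:info} uses the matrix Laplace transform method of \citet{tropp2012}. For Theorem \ref{thm:crit} we separate the large entries into trees, a strategy used for symmetric weighted graphs by \citet{ghn2024} and \citet{leenam2023}. A transition at degree $\log n$ is also known for the adjacency spectrum of Erd\H{o}s--R\'enyi graphs \citep{adk2021}. To our knowledge, the rigidity estimate, the edge laws and the critical limits for $\fP-I$ are new.

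\section{Backgrounds and Notation\label{sec:back}}
\subsection{Transition Matrices and Priors}
A policy $\pi$ in a Markov decision process with dynamics $p$ induces the stochastic matrix $\mathbf P(s,s')=\sum_a\pi(a|s)p(s'|s,a)$. Let $e_1,\dots,e_n$ be the standard basis, and set
\begin{align*}
e=(1,\dots,1)^\top,\qquad u=n^{-1/2}e,\qquad \Pi=I-uu^\top .
\end{align*}
For any stochastic matrix $\fP$, the matrix $W=\fP-I$ satisfies $W=W\Pi$. Hence $s_n(W)=0$, and $s_{n-1}(W)$ is the largest constant such that $\|Wf\|\ge s_{n-1}(W)\|\Pi f\|$ for all $f$. It measures how stably a potential $f$ is determined, up to constants, by its undiscounted shaping term $Wf$.

We use two families of priors.
\begin{itemize}
\item[(i)] In the \emph{i.i.d.\ weight prior}, $p_{ij}=x_{ij}/\sum_kx_{ik}$. The $x_{ij}$ are positive and i.i.d., with a fixed law of mean $1$, variance $\sigma^2>0$ and finite moments of all orders.
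\item[(ii)] In the \emph{Dirichlet prior} with stochastic mean matrix $M=(m_{ij})$ and concentrations $\theta_i>0$, the rows are independent and row $i$ has law $\mathrm{Dir}(\theta_im_{i1},\dots,\theta_im_{in})$. Equivalently,
\begin{align}\label{gamma}
\fP=D^{-1}X,\qquad D=\Diag(d_1,\dots,d_n),\qquad d_i=\sum_jX_{ij},
\end{align}
where the $\theta_iX_{ij}$ are independent gamma variables of shape $\theta_im_{ij}$ and scale $1$. A zero parameter gives a zero entry, which represents an obstacle.
\end{itemize}
The flat prior is (i) with exponential weights, so that $\sigma=1$. It is also (ii) with $m_{ij}=1/n$ and $\theta_i=n$.

\subsection{Notation on Random Matrix Theory}
Eigenvalues $\lambda_j$ and singular values $s_j$ are listed in decreasing order. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $c,C$ are positive constants independent of $n$. An event holds \emph{with high probability} if its complement has probability $O(n^{-a})$ for every $a>0$. We write $\mathcal X\prec\mathcal Y$, or $\mathcal X=O_\prec(\mathcal Y)$, if $|\mathcal X|\le n^\tau\mathcal Y$ with high probability for every $\tau>0$, uniformly in all indices. For a matrix, $O_\prec$ refers to its norm.

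We freely use two standard facts about independent centered variables with uniformly bounded moments of each order. A sum of $n$ of them is $O_\prec(\sqrt n)$, and so is an $n\times n$ matrix of them, with or without a symmetry constraint.

Let $\varrho$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$, and define $\gamma_j\in[-2,2]$ by $\varrho([\gamma_j,2])=j/n$. On bounded subsets of the upper half-plane, its Stieltjes transform satisfies $c\le|m_{sc}(z)|\le1$ and $|m_{sc}(z)+1|\le C|z-2|^{1/2}$.

\begin{proposition}[Known results]\label{prop:wigner}
Let $H$ be real symmetric with independent centered entries on and above the diagonal. Suppose that $\sqrt nH_{ij}$ has a fixed law of variance $1$ for $i<j$ and a fixed law of variance $2$ for $i=j$, both with all moments finite. Let $G(z)=(H-z)^{-1}$.
\begin{itemize}
\item[(a)] For fixed $\tau>0$ and deterministic unit vectors $v,w$,
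\begin{align*}
\ip{v}{G(z)w}-m_{sc}(z)\ip vw\prec(n\im z)^{-1/2},
\end{align*}
simultaneously for $|\operatorname{Re}z|\le3$ and $n^{-1+\tau}\le\im z\le1$.
\item[(b)] $\lambda_j(H)-\gamma_j\prec n^{-2/3}\min(j,n+1-j)^{-1/3}$.
\item[(c)] $n^{2/3}(\lambda_1(H)-2)$ converges in law to the GOE Tracy--Widom law $\mathrm{TW}_1$.
\end{itemize}
\end{proposition}
Parts (a) and (b) are Theorem 2.12, Remark 2.6 and (2.33) of \citet{bekyy2014}, applied to $\sqrt{n/(n+1)}\,H$. The rescaling is absorbed in the errors. Part (c) follows from Theorem 1.2 of \citet{leeyin2014}.

\section{Robustness of the Transferability Condition\label{sec:main}}
\subsection{Uninformative Prior on $\fP$}
Under the i.i.d.\ weight prior, define
\begin{align*}
y_{ij}=\frac{x_{ij}-1}{\sigma},\qquad Z=\frac{(y_{ij})}{\sqrt n},\qquad H=-\frac{Z+Z^\top}{\sqrt2},\qquad A=\frac{Z-Z^\top}{\sqrt2}.
\end{align*}
Both $H$ and $-H$ satisfy the assumptions of Proposition \ref{prop:wigner}. Let $H_0$ be the restriction of $\Pi H\Pi$ to $u^\perp$. Let $\mu_1\ge\dots\ge\mu_{n-1}$ be its eigenvalues, and let $v_1,\dots,v_{n-1}\in u^\perp$ be orthonormal eigenvectors, chosen as functions of $H$. Write $\hat\jmath=\min(j,n-j)$.

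\begin{theorem}\label{thm:flat}
Under the i.i.d.\ weight prior, the following hold.
\begin{enumerate}
\item (Coupling) For all $1\le j\le n-1$,
\begin{align*}
s_j(W)=1+\frac{\sigma\mu_j}{\sqrt{2n}}+\frac{\sigma^2}{4n}+O_\prec(n^{-3/2}).
\end{align*}
\item (Rigidity) For all $1\le j\le n-1$,
\begin{align*}
s_j(W)=1+\frac{\sigma\gamma_j}{\sqrt{2n}}+\frac{\sigma^2}{4n}+O_\prec(n^{-7/6}\,\hat\jmath^{\,-1/3}).
\end{align*}
\item (Edge laws) Each of the following variables converges in law to $\mathrm{TW}_1$:
\begin{align*}
\frac{\sqrt2\,n^{7/6}}{\sigma}\Big(s_1(W)-1-\sigma\sqrt{\tfrac2n}-\frac{\sigma^2}{4n}\Big),\qquad
\frac{\sqrt2\,n^{7/6}}{\sigma}\Big(1-\sigma\sqrt{\tfrac2n}+\frac{\sigma^2}{4n}-s_{n-1}(W)\Big).
\end{align*}
\end{enumerate}
\end{theorem}

We first record two consequences of Proposition \ref{prop:wigner}(b). By the interlacing $\lambda_{j+1}(H)\le\mu_j\le\lambda_j(H)$ and the bound $\gamma_j-\gamma_{j+1}\le Cn^{-2/3}\hat\jmath^{\,-1/3}$,
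\begin{align}\label{murigid}
\mu_j-\gamma_j\prec n^{-2/3}\,\hat\jmath^{\,-1/3}.
\end{align}
Since $2-|\gamma_j|\asymp(\hat\jmath/n)^{2/3}$, this gives $n\varrho([\mu_j,\infty))-j\prec1$. Hence, simultaneously for all intervals $J$,
\begin{align}\label{count}
\#\{a:\mu_a\in J\}\le n\varrho(J)+O_\prec(1).
\end{align}

The row normalization enters through $g=Ze$ and $\Delta=\Diag(g_1,\dots,g_n)$. We have $\|Z\|\prec1$ and $\|\Delta\|\prec1$. Set
\begin{align*}
\eps=\frac{\sigma}{\sqrt n},\qquad V=\Delta Z+Z^\top\Delta+Z^\top Z,\qquad \nu_a=\mu_a+\frac{\eps(1+\mu_a^2)}{2\sqrt2}.
\end{align*}
The proof uses four lemmas.

\begin{lemma}\label{lem:vec}
We have $\|v_a\|_\infty\prec n^{-1/2}$, $\ip{u}{Hv_a}\prec n^{-1/2}$ and $\ip{v_a}{\Delta v_b}\prec n^{-1/2}$.
\end{lemma}

\begin{lemma}\label{lem:eth}
We have $\ip{v_a}{Vv_b}=\frac12(1+\mu_a^2)\delta_{ab}+O_\prec(n^{-1/2})$.
\end{lemma}

\begin{lemma}\label{lem:pert}
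Let $\Lambda=\Diag(\nu_1,\dots,\nu_{n-1})$. Let $B$ be a random symmetric matrix, with arbitrary dependence on $H$, such that $\|B\|\prec n^{-1/2}$ and $B_{ab}\prec n^{-1}$. Then $\lambda_j(\Lambda+B)-\nu_j\prec n^{-1}$ for all $j$.
\end{lemma}

\begin{lemma}\label{lem:stick}
With high probability, $|\mu_1-\lambda_1(H)|\le2n^{-3/4}$ and $|\mu_{n-1}-\lambda_n(H)|\le2n^{-3/4}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
The matrix $(x_{ij}/n)$ equals $uu^\top+\eps Z$, and its row sums are $1+\eps g_i$. Therefore
\begin{align*}
W=W\Pi=\big(\eps(I+\eps\Delta)^{-1}Z-I\big)\Pi .
\end{align*}
Expanding $(I+\eps\Delta)^{-1}=I-\eps\Delta+O_\prec(n^{-1})$ gives
\begin{align*}
W^\top W=\Pi\big(I+\sqrt2\,\eps H+\eps^2V\big)\Pi+O_\prec(n^{-3/2}).
\end{align*}
Write the restriction of $(W^\top W-I)/(\sqrt2\,\eps)$ to $u^\perp$ in the basis $(v_a)$. By Lemma \ref{lem:eth} and $\|V\|\prec1$, it has the form $\Lambda+B$ with $B$ as in Lemma \ref{lem:pert}. Thus
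\begin{align*}
s_j(W)^2=1+\sqrt2\,\eps\nu_j+O_\prec(n^{-3/2})=\Big(1+\frac{\eps\mu_j}{\sqrt2}\Big)^2+\frac{\eps^2}2+O_\prec(n^{-3/2}).
\end{align*}
Taking square roots proves Statement 1. Statement 2 follows from \eqref{murigid}, because $n^{-3/2}\le n^{-7/6}\hat\jmath^{\,-1/3}$.

By Statement 1 and Lemma \ref{lem:stick}, the variables in Statement 3 differ by $O_\prec(n^{-1/12})$ from $n^{2/3}(\lambda_1(H)-2)$ and $n^{2/3}(\lambda_1(-H)-2)$, respectively. Proposition \ref{prop:wigner}(c) completes the proof.
\end{proof}

\begin{remark}
For the flat prior, $\sqrt n\max_{j<n}|s_j(W)-1|\to\sqrt2$ in probability, and the empirical law of the numbers $\sqrt{2n}\,(s_j(W)-1)$ tends to $\varrho$. Statement 3 shows that the exponent $7/6$ is optimal. It also shows that the term $\sigma^2/(4n)$ cannot be omitted, since it exceeds the fluctuations by a factor of order $n^{1/6}$.
\end{remark}

\subsection{Informative Prior on $\fP$}
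We now take a Dirichlet prior with an arbitrary mean $M$. Let $\kappa=\max_j\sum_im_{ij}\ge1$ be its largest column sum.

\begin{theorem}\label{thm:info}
Let $\theta_-=\min_i\theta_i$ and $\theta_+=\max_i\theta_i$.
\begin{enumerate}
\item For $0<t\le\theta_-/16$, with probability at least $1-4n\exp(-t)$,
\begin{align*}
\max_j|s_j(W)-s_j(M-I)|\le8\sqrt{\kappa t/\theta_-}.
\end{align*}
In particular, the left side tends to $0$ in probability if $\theta_-/(\kappa\log n)\to\infty$.
\item If $\theta_+=o(\log n)$ and $\kappa=n^{o(1)}$, then $s_{n-k}(W)\to0$ in probability for every fixed $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement 1.} We use \eqref{gamma}. Since $-\log(1-s)-s\le s^2$ for $|s|\le1/2$,
\begin{align}\label{mgf}
\log\E\exp\big(\lambda(X_{ij}-m_{ij})\big)\le m_{ij}\lambda^2/\theta_-\qquad(|\lambda|\le\theta_-/2).
\end{align}
In dimension $2n$, let $S_{ij}=e_ie_{n+j}^\top+e_{n+j}e_i^\top$ and $\Xi_{ij}=(X_{ij}-m_{ij})S_{ij}$. Then $\|X-M\|=\lambda_1(\sum\Xi_{ij})$. The eigenvalues of $S_{ij}$ are $0$ and $\pm1$, so \eqref{mgf} gives
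\begin{align*}
\sum_{i,j}\log\E\exp(\lambda\Xi_{ij})\preceq\frac{\lambda^2}{\theta_-}\sum_{i,j}m_{ij}S_{ij}^2\preceq\frac{\kappa\lambda^2}{\theta_-}I .
\end{align*}
For independent symmetric matrices and $\lambda>0$, Theorem 3.6 of \citet{tropp2012} states that
\begin{align*}
\Prob\Big(\lambda_1\big(\textstyle\sum\Xi_{ij}\big)\ge x\Big)\le\exp(-\lambda x)\operatorname{Tr}\exp\Big(\textstyle\sum\log\E\exp(\lambda\Xi_{ij})\Big).
\end{align*}
With $\lambda=\sqrt{t\theta_-/\kappa}$, we get $\|X-M\|\le2\sqrt{\kappa t/\theta_-}$ outside an event of probability $2n\exp(-t)$. The scalar Chernoff bound and \eqref{mgf} likewise give $\|D-I\|\le2\sqrt{t/\theta_-}\le1/2$ outside an event of probability $2n\exp(-t)$. The Schur test gives $\|M\|\le\sqrt\kappa$. Since
\begin{align*}
\fP-M=D^{-1}\big[(X-M)-(D-I)M\big],
\end{align*}
we obtain $\|\fP-M\|\le8\sqrt{\kappa t/\theta_-}$, and Weyl's inequality applies.

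\emph{Statement 2.} Fix an integer $L\ge2$. Given $\fP$, draw a successor $J(i)$ from row $i$, independently for each $i$. Unconditionally, the $J(i)$ are independent and $\Prob(J(i)=j)=m_{ij}$. Given $J$, the rows are independent, and $p_{iJ(i)}$ has the posterior law
\begin{align*}
\mathrm{Beta}\big(1+\theta_im_{iJ(i)},\ \theta_i(1-m_{iJ(i)})\big),
\end{align*}
read as the point mass at $1$ if the second parameter vanishes. This law stochastically dominates $\mathrm{Beta}(1,\theta_+)$. Hence
\begin{align}\label{post}
\Prob\big(p_{iJ(i)}\ge1-1/L\mid J\big)\ge L^{-\theta_+}=n^{-o(1)}.
\end{align}

By the Chernoff bound, with probability tending to one every state has at most $d_*=2\kappa+2\log n=n^{o(1)}$ preimages under $J$. Each of the $n$ sets $O_i=\{i,J(i),\dots,J^{L-1}(i)\}$ then meets at most $L^2d_*^L$ of them. We can therefore select $n^{1-o(1)}$ disjoint ones as a function of $J$. By \eqref{post} and conditional independence, with probability tending to one at least $k+1$ selected sets consist only of states $l$ with $p_{lJ(l)}\ge1-1/L$.

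Consider such a set $O_i$. If $|O_i|=L$, put $O=O_i$. The sum $\sum_{l\in O}(e_{J(l)}-e_l)$ then telescopes and has norm at most $\sqrt2$. Otherwise $O_i$ contains a cycle $O$ of $J$, for which this sum is zero. For $l\in O$, row $l$ of $\fP$ is within distance $2/L$ of $e_{J(l)}^\top$. In both cases the unit vector $x=|O|^{-1/2}\sum_{l\in O}e_l$ satisfies $\|W^\top x\|\le4/\sqrt L$.

We have found $k+1$ orthonormal vectors with this property, so $s_{n-k}(W)\le4\sqrt{(k+1)/L}$. As $L$ is arbitrary, the proof is complete.
\end{proof}

In particular, obstacles may be placed in all $n$ rows and in any pattern.

\begin{corollary}\label{cor}
Fix $\omega\in(1/2,1]$. Let the rows be independent, with row $i$ flat Dirichlet on a prescribed set $N_i$ of at least $\omega n$ states. Then $s_{n-1}(W)\ge(2\omega-1)/3-O_\prec(n^{-1/2})$.
\end{corollary}

\begin{proof}
Here $\theta_i=|N_i|\ge n/2$ and $\kappa\le2$. By Theorem \ref{thm:info} with $t=\log^2n$, it suffices to bound $s_{n-1}(M-I)$. Write $\osc f=\max_if_i-\min_if_i$. Any two rows of $M$ satisfy $\sum_j\min(m_{ij},m_{i'j})\ge2\omega-1$, so $M$ contracts $\osc$ by the factor $2-2\omega$.

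Let $f\perp u$ and $h=(I-M)f$. From $Mf=Mh+M(Mf)$ we get
\begin{align*}
(2\omega-1)\osc(Mf)\le2\|Mh\|_\infty\le2\|h\|/\sqrt{\omega n}.
\end{align*}
Thus $\|f\|=\|\Pi h+\Pi Mf\|\le\|h\|+\frac12\sqrt n\osc(Mf)\le3\|h\|/(2\omega-1)$.
\end{proof}

\begin{remark}
The condition $\omega>1/2$ is necessary. For even $n$, two closed rooms of $n/2$ states each give $s_{n-1}(W)=0$.
\end{remark}

\subsection{Critical Prior on $\fP$}
Theorem \ref{thm:info} leaves open the window $\theta_i\asymp\log n$. We resolve it for the \emph{symmetric prior}, in which $m_{ij}=1/n$ and $\theta_i=\theta=\theta(n)$.

\begin{definition}
A \emph{forest matrix} is a finite nonnegative square matrix $T$ with row sums $r_i<1$ whose edges $\{(i,j):T_{ij}>0\}$ form a forest when directions are ignored. Loops and pairs of opposite edges count as cycles. Put $\cost(T)=-\sum_i\log(1-r_i)$. For $0\le\beta<\infty$, define
\begin{align*}
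\varphi_-(\beta)=\inf_{\cost(T)\le\beta}s_{\min}(I-T),\qquad \varphi_+(\beta)=\sup_{\cost(T)\le\beta}\|I-T\|,
\end{align*}
where $T$ ranges over forest matrices of all sizes. Set $\varphi_-(\infty)=0$.
\end{definition}

\begin{theorem}\label{thm:crit}
Under the symmetric prior, suppose that $(\log n)/\theta\to\beta\in[0,\infty]$, and fix $k\ge1$. Then $s_{n-k}(W)\to\varphi_-(\beta)$ in probability. If $\beta<\infty$, then also $s_k(W)\to\varphi_+(\beta)$ in probability. Consequently, for an arbitrary sequence $\theta(n)$:
\begin{enumerate}
\item $\max_{j<n}|s_j(W)-1|\to0$ in probability if and only if $\theta/\log n\to\infty$;
\item $\Prob(s_{n-1}(W)\ge c)\to1$ for some $c>0$ if and only if $\liminf\theta/\log n>0$.
\end{enumerate}
\end{theorem}

The next lemma describes the two limits. The one after it identifies the trees formed by the large entries of $\fP$.

\begin{lemma}\label{lem:phi}
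The functions $\varphi_\pm$ are $1$-Lipschitz on $[0,\infty)$, with $\varphi_\pm(0)=1$. For $0<\beta<\infty$ we have $0<\varphi_-(\beta)<1<\varphi_+(\beta)$. As $\beta\to\infty$,
\begin{align*}
\varphi_-(\beta)\sim\frac2\beta\sqrt{\frac{\log\beta}{\chi}},\qquad\varphi_+(\beta)\sim\sqrt{\chi\beta},\qquad\text{where }\ \chi=\max_{0<p<1}\frac{p^2}{-\log(1-p)}\approx0.407 .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:trees}
Suppose that $(\log n)/\theta\to\beta\in(0,\infty)$. Fix $\delta,\zeta>0$, an integer $h\ge1$, and a connected forest matrix $T_0$ with $\cost(T_0)<\beta$. With probability tending to one:
\begin{itemize}
\item[(a)] every connected component of $(p_{ij}\mathbb I_{\{p_{ij}>\delta\}})$ is a forest matrix with cost at most $\beta+\zeta$ and at most $\lceil(\beta+1)/\delta\rceil$ vertices;
\item[(b)] $\fP$ has $h$ principal submatrices on disjoint sets of states, each of which dominates $T_0$ entrywise after relabeling.
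\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Here $M-I=-\Pi$ and $\kappa=1$, so Theorem \ref{thm:info} settles the cases $\beta=0$ and $\beta=\infty$. Let $0<\beta<\infty$ and fix $\zeta>0$.

We first remove the small entries. Every row or column sum of $X$ in \eqref{gamma} is $\theta^{-1}$ times a gamma variable of shape $\theta$. Its upper tail at $x>1$ and its lower tail at $x<1$ are at most $\exp(-\theta(x-1-\log x))$. As $\theta\asymp\log n$, the largest row or column sum has bounded expectation. Moreover, $c_1\le d_i\le C_1$ for all $i$ with probability tending to one, where $c_1,C_1>0$ depend only on $\beta$.

For $\delta>0$, let $X'=(X_{ij}\mathbb I_{\{X_{ij}\le\delta\}})$, $Y=X'-\E X'$ and $T=D^{-1}(X-X')$. Since $\E X'$ is a multiple of $ee^\top$,
\begin{align*}
W=(T-I)\Pi+D^{-1}Y\Pi .
\end{align*}
\citet{seginer2000} proved that for a matrix with i.i.d.\ centered entries, the expected norm is at most a universal constant times the expected largest Euclidean norm of a row or column. The squared norm of a row or column of $X'$ is at most $\delta$ times the corresponding sum in $X$. The rows and columns of $\E X'$ have norm at most $n^{-1/2}$. Hence $\E\|Y\|\le C(\sqrt\delta+n^{-1/2})$, and
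\begin{align}\label{approx}
\limsup_{n\to\infty}\Prob\Big(\max_j\big|s_j(W)-s_j((I-T)\Pi)\big|>\zeta\Big)\le C\sqrt\delta/\zeta ,
\end{align}
with $C$ independent of $\delta$ and $\zeta$. We also have the interlacing
\begin{align}\label{interlace}
s_{j+1}(I-T)\le s_j((I-T)\Pi)\le s_j(I-T)\qquad(j\le n-1).
\end{align}

The following statements hold with probability tending to one. The matrix $T$ retains every entry of $\fP$ above $\delta/c_1$ and no entry below $\delta/C_1$. By Lemma \ref{lem:trees}(a), it is a direct sum of forest matrices of bounded size and of cost at most $\beta+\zeta$. By Lemma \ref{lem:phi}, all singular values of $I-T$ lie in $[\varphi_-(\beta)-\zeta,\varphi_+(\beta)+\zeta]$.

For the reverse bounds, choose connected forest matrices $T_\pm$ of cost less than $\beta$ with
\begin{align*}
s_{\min}(I-T_-)\le\varphi_-(\beta)+\zeta,\qquad\|I-T_+\|\ge\varphi_+(\beta)-\zeta .
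\end{align*}
This is possible by the continuity of $\varphi_\pm$, after passing to a component. Take $\delta$ so small that all their edge weights exceed $\delta/c_1$. The components of $T$ have bounded size, so Lemma \ref{lem:trees}(b) with large $h$ yields $k+1$ components with a principal submatrix dominating $T_-$. The same holds for $T_+$.

For a forest matrix $T'$, we have $(I-T')^{-1}=\sum_{l\ge0}(T')^l$. We also have $\|I-T'\|=\|I+T'\|$, by conjugating with the signs of a two-coloring. The norm of a nonnegative matrix is monotone in its entries. It follows that
\begin{align*}
s_{n-k}(I-T)\le\varphi_-(\beta)+\zeta,\qquad s_{k+1}(I-T)\ge\varphi_+(\beta)-\zeta .
\end{align*}
Combine these bounds with \eqref{approx} and \eqref{interlace}, and let $\delta\to0$. As $\zeta$ is arbitrary, both limits follow.

The argument applies equally along subsequences. Statements 1 and 2 follow from Lemma \ref{lem:phi} by passing to subsequences on which $(\log n)/\theta$ converges in $[0,\infty]$.
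\end{proof}

\begin{remark}
Under every symmetric prior the entries of $\fP$ are almost surely positive, so \eqref{rank} holds by the Perron--Frobenius theorem. The transition at $\theta\asymp\log n$ concerns only the robustness of this condition.
\end{remark}

\section{Conclusion\label{sec:conc}}
For the flat prior, we have replaced the bound \eqref{old} by the location of every singular value and the limit laws of the two extreme ones. For symmetric Dirichlet priors, the transferability condition is robust exactly when the concentration is at least of order $\log n$, and the critical limits solve a variational problem over trees. Informative priors need no rank restriction.

Two questions remain open here. The coupling error in Theorem \ref{thm:flat} is of the order of the bulk spacing, so it does not determine the local statistics in the bulk. Also, Theorem \ref{thm:info} gives no rate for the collapse of the gap. Lemma \ref{lem:phi} describes the decay at the lower end of the critical window, but it does not cover fixed $\theta$.

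\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:vec}]
Fix a small $\tau>0$ and put $\eta=n^{-1+\tau}$. Throughout this proof, $\im z=\eta$ and $|\operatorname{Re}z|\le3$. Let $R(z)=\sum_av_av_a^\top/(\mu_a-z)$ and $G_{uu}=\ip u{Gu}$. The Schur complement formulas give
\begin{align*}
R=G-\frac{Guu^\top G}{G_{uu}},\qquad-\frac1{G_{uu}}=z-\ip u{Hu}+\sum_a\frac{\ip u{Hv_a}^2}{\mu_a-z}.
\end{align*}
By Proposition \ref{prop:wigner}(a), with high probability $|G_{uu}|^{-1}\le C$ and $\max_{i,j}|R_{ij}|\le C$ for all such $z$. Taking imaginary parts at $z=\mu_a+\mathrm i\eta$ gives $v_a(i)^2\le C\eta$ and $\ip u{Hv_a}^2\le C\eta$. This proves the first two bounds.

For the third, fix deterministic $z,z'$ and consider
\begin{align*}
Q=\sum_{i,j}g_ig_j\im R_{ij}(z)\im R_{ij}(z')=\sum_{a,b}\frac{\eta^2\ip{v_a}{\Delta v_b}^2}{|\mu_a-z|^2|\mu_b-z'|^2}\ge0 .
\end{align*}
It suffices to prove $Q\prec n$. Indeed, a union bound over a grid of mesh $\eta$ then gives $\ip{v_a}{\Delta v_b}^2\prec\eta^2n=n^{-1+2\tau}$, and $\tau$ is arbitrary.

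Fix an integer $p\ge1$. Then $\E Q^p$ is a sum over $(i_1,\dots,i_{2p})$ of terms $\E[g_{i_1}\cdots g_{i_{2p}}F]$, where $F$ is a product of $2p$ entries of $\im R(z)$ and $\im R(z')$. Let $s$ be the number of indices that occur exactly once in the tuple. We claim that for large $n$,
\begin{align}\label{single}
\big|\E[g_{i_1}\cdots g_{i_{2p}}F]\big|\le n^{1-s/2}.
\end{align}
There are at most $Cn^{p+s/2}$ tuples with a given $s$. So \eqref{single} implies $\E Q^p\le C_pn^{p+1}$ for every $p$, and hence $Q\prec n$.

To prove \eqref{single}, view $F$ as a function of $y=(y_{ik})$ and write $\partial_{ik}=\partial/\partial y_{ik}$. We have
\begin{align}\label{deriv}
\partial_{ik}R=(2n)^{-1/2}R(e_ie_k^\top+e_ke_i^\top)R,\qquad\|R\|\le\eta^{-1}.
\end{align}
Adding a constant to all entries of one row of $y$ does not change $Z\Pi$, and so it does not change $H_0$. Therefore
\begin{align}\label{invar}
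\sum_k\partial_{ik}F=0\qquad\text{for every }i,
\end{align}
and the same holds for every derivative of $F$.

A centered variable $\xi$ of variance $1$ has a zero-bias transform $\xi^*$, which satisfies $\E[\xi f(\xi)]=\E f'(\xi^*)$ for smooth $f$ \citep{goldstein1997}. It has all moments finite if $\xi$ does. Take $y_{ik}^*$ with the zero-bias law of $y_{ik}$, and $U_{ik}$ uniform on $[0,1]$, all independent of each other and of $y$. Put $w_{ik}=y_{ik}^*-y_{ik}$. Then
\begin{align*}
\E[y_{ik}f(y_{ik})]=\E f'(y_{ik})+\E\big[w_{ik}f''(y_{ik}+U_{ik}w_{ik})\big].
\end{align*}
Let $l_1,\dots,l_s$ be the indices that occur once. Let $\Phi$ be the product of the remaining factors $g_i$, which depends only on the other rows. Apply the last identity to $g_l=n^{-1/2}\sum_ky_{lk}$ for $l=l_1,\dots,l_s$ in turn. At each step the first-derivative terms cancel by \eqref{invar}. We obtain the exact formula
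\begin{align}\label{exact}
\E[g_{i_1}\cdots g_{i_{2p}}F]=n^{-s/2}\sum_{k_1,\dots,k_s}\E\Big[\Phi\,w_{l_1k_1}\cdots w_{l_sk_s}\big(\partial_{l_1k_1}^2\cdots\partial_{l_sk_s}^2F\big)(\tilde y)\Big],
\end{align}
where $\tilde y$ is obtained from $y$ by adding $U_{lk}w_{lk}$ at the $s$ positions $(l,k)=(l_1,k_1),\dots,(l_s,k_s)$.

Let $\tilde H$ and $\tilde R$ correspond to $\tilde y$. Then $\sum_{i,j}|\tilde H_{ij}-H_{ij}|\prec n^{-1/2}$ and $\tilde R=R-R(\tilde H-H)\tilde R$. Hence $\max|\tilde R_{ij}|\le2\max|R_{ij}|\le C$ with high probability. By \eqref{deriv}, the derivative in \eqref{exact} is at most $Cn^{-s}$ in modulus with high probability, and it is always at most $n^C$. The other factors have bounded moments. So each of the $n^s$ expectations is $O(n^{-s})$, which proves \eqref{single}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eth}]
Exchanging $y_{ij}$ and $y_{ji}$ preserves $H$ and changes the sign of $A_{ij}$. Condition on $H$ and on all $|A_{ij}|$. We may then write $A_{ij}=\xi_{ij}|A_{ij}|$ for $i<j$, with independent uniform signs $\xi_{ij}$. Also $a_*=\max|A_{ij}|\prec n^{-1/2}$.

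Let $v,w$ be vectors and $\Theta$ a diagonal matrix, all determined by the conditioning and of norm $O_\prec(1)$. Let $L_v$ be the linear map $\xi\mapsto Av$. Since
\begin{align*}
\ip w{Av}=\sum_{i<j}\xi_{ij}|A_{ij}|(w_iv_j-w_jv_i),
\end{align*}
Lagrange's identity gives $\|L_v\|\le a_*\|v\|$. Hoeffding's inequality yields
\begin{align}\label{lin}
\ip w{Av}\prec n^{-1/2}.
\end{align}
The matrix $L_w^\top\Theta L_v$ has rank at most $n$ and norm $O_\prec(n^{-1})$. Its Hilbert--Schmidt norm is therefore $O_\prec(n^{-1/2})$. A quadratic form in independent signs differs from its mean by $O_\prec$ of this norm \citep[Lemma 3.1]{bekyy2014}. Thus
\begin{align}\label{quad}
\ip{Aw}{\Theta Av}=\sum_{i,j}\Theta_{ii}A_{ij}^2w_jv_j+O_\prec(n^{-1/2}).
\end{align}
Finally, let $S=(A_{ij}^2-1/n)$. Unconditionally, the entries of $nS$ above the diagonal are independent and centered, with bounded moments, and its diagonal entries equal $-1$. So $\|S\|$ and all column sums of $S$ are $O_\prec(n^{-1/2})$.

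We have $\sqrt2Z=A-H$ and $Hv_b=\mu_bv_b+h_bu$, where $h_b=\ip u{Hv_b}\prec n^{-1/2}$ by Lemma \ref{lem:vec}. By \eqref{lin}, and by \eqref{quad} with $\Theta=I$,
\begin{align*}
2\ip{Zv_a}{Zv_b}=\ip{Av_a}{Av_b}+\ip{Hv_a}{Hv_b}+O_\prec(n^{-1/2})=(1+\mu_a^2)\delta_{ab}+O_\prec(n^{-1/2}).
\end{align*}

It remains to show that $\ip{v_a}{\Delta Zv_b}\prec n^{-1/2}$. We write
\begin{align*}
\sqrt2\ip{v_a}{\Delta Zv_b}=\ip{v_a}{\Delta Av_b}-\mu_b\ip{v_a}{\Delta v_b}-h_b\ip{v_a}{\Delta u}.
\end{align*}
The last two terms are $O_\prec(n^{-1/2})$ by Lemma \ref{lem:vec}. For the first, set $\Theta=\sqrt n\Diag(v_a)$, which has norm $O_\prec(1)$ by the same lemma. Since $g=\sqrt nZu$, equations \eqref{lin} and \eqref{quad} give
\begin{align*}
\sqrt2\ip{v_a}{\Delta Av_b}=\ip{Au}{\Theta Av_b}-\ip{\Theta Hu}{Av_b}=\sum_{i,j}v_a(i)A_{ij}^2v_b(j)+O_\prec(n^{-1/2}).
\end{align*}
Because $v_a\perp e$, the last sum equals $\ip{v_a}{Sv_b}$, which is $O_\prec(n^{-1/2})$.
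\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Fix $\tau\in(0,1/10)$, and put $K=n^{\tau/10}$, $\ell=n^{-\tau}$ and $\eta=n^{-1+2\tau}$. We work on the high-probability event where the two bounds on $B$, and also \eqref{murigid} and \eqref{count}, hold with the factor $K$. On $[-3,3]$, the function sending $\mu_a$ to $\nu_a$ has derivative in $[1/2,2]$. We will show that $|\lambda_j(\Lambda+B)-\nu_j|\le3\eta$ for all $j$, which proves the lemma.

Fix $j$ and a real number $t$ with $|t-\nu_j|\le2\eta$. Define
\begin{align*}
w_a=|\nu_a-t|+\eta,\qquad F_{ab}=\frac{B_{ab}}{\sqrt{w_aw_b}},\qquad\mathcal I=\{a:|\nu_a-t|\le\ell\}.
\end{align*}
Let $r$ be the number of eigenvalues of $F$ of modulus greater than $1/2$. The part of $F$ outside $\mathcal I\times\mathcal I$ has norm at most $2\|B\|/\sqrt{\eta\ell}\le2Kn^{-\tau/2}\le1/4$. So the block $\mathcal I\times\mathcal I$ has at least $r$ singular values above $1/4$. Estimating its Hilbert--Schmidt norm gives
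\begin{align*}
r\le16\Big(\frac Kn\sum_{a\in\mathcal I}\frac1{w_a}\Big)^2 .
\end{align*}
Let $\rho_j$ be the maximum of the semicircle density within distance $12\ell$ of $\mu_j$. For $\eta\le x\le2\ell$, the inequality $|\nu_a-t|\le x$ implies $|\mu_a-\mu_j|\le6x$. By \eqref{count}, at most $12nx\rho_j+K$ indices satisfy it. Summing over dyadic values of $x$, we find
\begin{align*}
r\le CK^2\big(\rho_j\log n+Kn^{-2\tau}\big)^2 .
\end{align*}
In particular $r\le r_0=\lceil K^3\rceil$ for all $j$. If $\hat\jmath\le n^{1-\tau}$, then $2-|\gamma_j|\le Cn^{-2\tau/3}$, and so $\rho_j\le Cn^{-\tau/3}$. In that case $r=0$.

On a subspace of codimension $r$ we have $|\ip x{Bx}|\le\frac12\sum_aw_ax_a^2$. Within this subspace, the quadratic form of $\Lambda+B-t$ is nonpositive on vectors supported in $\{a:\nu_a\le t-\eta\}$. It is positive on nonzero vectors supported in $\{a:\nu_a>t+\eta\}$. By the min-max principle,
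\begin{align*}
\#\{a:\nu_a>t+\eta\}-r\le\#\{a:\lambda_a(\Lambda+B)>t\}\le\#\{a:\nu_a>t-\eta\}+r .
\end{align*}
If $\hat\jmath\le n^{1-\tau}$, take $t=\nu_j+\eta$ and $t=\nu_j-2\eta$. Since $r=0$, we get $\nu_j-2\eta\le\lambda_j(\Lambda+B)\le\nu_j+\eta$. If $\hat\jmath>n^{1-\tau}$, take $t=\nu_{j-r_0}+\eta$ and $t=\nu_{j+r_0}-2\eta$. Since $r\le r_0$, we get
\begin{align*}
\nu_{j+r_0}-2\eta\le\lambda_j(\Lambda+B)\le\nu_{j-r_0}+\eta .
\end{align*}
In this case \eqref{murigid} gives $\nu_{j-r_0}-\nu_{j+r_0}\le Cr_0n^{-1+\tau/3}\le\eta$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stick}]
Write $\lambda_k=\lambda_k(H)$. If $\lambda_1-\lambda_2\le2n^{-3/4}$, interlacing gives the bound for $\mu_1$. Otherwise $x=\lambda_1-n^{-3/4}$ is at distance at least $n^{-3/4}$ from the spectrum of $H$. Let $\eta=n^{-3/5}$ and $z=x+\mathrm i\eta$. By Proposition \ref{prop:wigner}, $|z-2|\le2\eta$ with high probability, and $G_{uu}(z)=-1+O_\prec(n^{-1/5})$. For every $k$,
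\begin{align*}
\Big|\frac1{\lambda_k-x}-\frac1{\lambda_k-z}\Big|\le(1+\eta n^{3/4})\frac{\eta}{|\lambda_k-z|^2}.
\end{align*}
Hence $|G_{uu}(x)-G_{uu}(z)|\le(1+\eta n^{3/4})\im G_{uu}(z)\prec n^{-1/20}$. With high probability, therefore,
\begin{align*}
\frac{\det(H_0-x)}{\det(H-x)}=G_{uu}(x)<0 .
\end{align*}
The denominator has sign $(-1)^{n-1}$. If $\mu_1\le x$, the numerator would vanish or have the same sign. So $x<\mu_1\le\lambda_1$. The bound for $\mu_{n-1}$ follows by considering $-H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
We have $\|T\|\le\sum_ir_i\le\cost(T)$. By convexity, $\cost(\lambda T)\le\lambda\cost(T)$ for $0\le\lambda\le1$. If $\cost(T)\le\beta'$ and $\beta<\beta'$, then $(\beta/\beta')T$ has cost at most $\beta$ and is within $\beta'-\beta$ of $T$. This proves the Lipschitz property. For a single edge, $I-T$ has determinant $1$ and is not orthogonal, so $\varphi_-(\beta)<1<\varphi_+(\beta)$ for $\beta>0$.

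Let $\cost(T)\le\beta$, and let $p$ be a maximizer in the definition of $\chi$. Then $\|T\|^2\le\sum_ir_i^2\le\chi\beta$. A star with $\lfloor\beta/|\log(1-p)|\rfloor$ edges of weight $p$ directed toward its center has $\|T\|^2\sim\chi\beta$. This gives the asymptotics of $\varphi_+$.

Next let $\mathcal G=(I-T)^{-1}$, and let $L$ be its largest row sum. There is at most one directed path between two vertices, so $0\le\mathcal G_{ij}\le1$. The rows of $\mathcal G$ thus have norm at most $\sqrt L$. From $\mathcal G=I+T\mathcal G$ we get
\begin{align}\label{green}
\|\mathcal G\|\le1+\Big(L\sum_ir_i^2\Big)^{1/2}.
\end{align}
The row sums $L_i$ of $\mathcal G$ satisfy $L_i\le1+r_i\max\{L_j:T_{ij}>0\}$, with $L_i=1$ if $r_i=0$. Iterating, we find a directed path $i_1,i_2,\dots$ of distinct vertices with
\begin{align}\label{path}
L\le1+\sum_{h\ge1}r_{i_1}\cdots r_{i_h}.
\end{align}
In particular $L\le1+\beta$, and \eqref{green} shows that $\varphi_-(\beta)>0$.

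For large $\beta$, put $q=(\log\beta)^2/\beta$ and $b=\log(1/q)\sim\log\beta$. Let $N$ be the number of vertices with $r_i\ge1-q$, so that $Nb\le\beta$. The terms of \eqref{path} that end at such a vertex contribute at most $N$. The others are bounded by a geometric series with ratio $1-q$. Hence $L\le N+1/q$. Also $\sum_ir_i^2\le N+\chi(\beta-Nb)$. It follows that
\begin{align*}
L\sum_ir_i^2\le\chi N(\beta-Nb)+O\Big(\frac{\beta^2}{\log^2\beta}\Big)\le(1+o(1))\frac{\chi\beta^2}{4\log\beta}.
\end{align*}

For a matching example, take a directed path of $N_1=\lfloor\beta/(2\log\beta)\rfloor$ edges of weight $1-1/\beta$. Add $N_2=\lfloor\beta/(2|\log(1-p)|)\rfloor$ new vertices, each with an edge of weight $p$ to the start of the path. The cost is at most $\beta$. The matrix $\mathcal G$ contains an $N_2\times N_1$ block with entries at least $(1-o(1))p$. So
\begin{align*}
\|\mathcal G\|^2\ge(1-o(1))p^2N_1N_2=(1-o(1))\frac{\chi\beta^2}{4\log\beta}.
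\end{align*}
Since $s_{\min}(I-T)=1/\|\mathcal G\|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trees}]
Put $\alpha=\theta/n$. For fixed $k$, any $k$ specified entries $p_1,\dots,p_k$ of a row have joint density
\begin{align*}
f(p)=\frac{\Gamma(\theta)}{\Gamma(\alpha)^k\,\Gamma(\theta-k\alpha)}(1-r)^{\theta-k\alpha-1}\prod_lp_l^{\alpha-1},\qquad r=\sum_lp_l<1 .
\end{align*}
As $\theta\asymp\log n$, the prefactor is $(1+o(1))\alpha^k$. When all $p_l$ exceed a fixed positive number, we thus have
\begin{align}\label{dens}
c\,\alpha^k(1-r)^\theta\le f(p)\le C\alpha^k(1-r)^{\theta-2}.
\end{align}

(a) Fix a connected directed graph with $v$ vertices and $k\ge1$ edges, loops allowed. Count its copies whose edge weights all exceed $\delta$ and whose cost, computed from these edges, is at least $b$. By \eqref{dens} and the independence of the rows, the expected number is at most
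\begin{align}\label{first}
Cn^v\alpha^k\exp(-(\theta-2)b)=n^{v-k-b/\beta+o(1)}.
\end{align}
Every copy with weights above $\delta$ has cost at least $k\delta$. So \eqref{first} with $b=\beta+1$ excludes trees with $\lceil(\beta+1)/\delta\rceil$ edges, and this bounds the size of the components. Only finitely many graphs remain. Those containing a cycle have $k\ge v$ and are excluded by taking $b=\delta$. Trees of cost above $\beta+\zeta$ are excluded by taking $b=\beta+\zeta$.

(b) Let $T_0$ have vertices $1,\dots,v$, out-degrees $k_i$ and row sums $r_i$. List the weights of the edges leaving $i$ as $t_{i1}\ge\dots\ge t_{ik_i}$, with endpoints $j(i,1),\dots,j(i,k_i)$. Let $q_i$ be the probability that, in a given row of $\fP$, the $l$-th largest entry is at least $t_{il}$ for all $l\le k_i$.

This event occurs exactly when some ordered $k_i$-tuple of distinct entries dominates $(t_{il})_l$. The number of such tuples is bounded by a constant, because the row sums to $1$. We bound its expectation from below by integrating \eqref{dens} over $\prod_l[t_{il},t_{il}+1/\theta]$. This gives
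\begin{align*}
q_i\ge c\,(n\alpha/\theta)^{k_i}(1-r_i-k_i/\theta)^\theta\ge c\,(1-r_i)^\theta .
\end{align*}
Therefore $n\prod_iq_i\ge cn\exp(-\theta\cost(T_0))\to\infty$.

Choose disjoint sets of states $V_1,\dots,V_v$, each of size $N=\lfloor n/(hv)\rfloor$. For $\iota\in V_1\times\dots\times V_v$, let $\mathcal A_\iota$ be the event that, for all $i$ and $l\le k_i$, the $l$-th largest entry of row $\iota_i$ is at least $t_{il}$ and lies in column $\iota_{j(i,l)}$. By exchangeability,
\begin{align*}
\Prob(\mathcal A_\iota)=\prod_i\frac{q_i}{(n)_{k_i}},\qquad\text{where }(n)_k=n(n-1)\cdots(n-k+1).
\end{align*}
For two tuples, let $\mathcal O=\{i:\iota_i=\iota'_i\}$. If an edge of $T_0$ leaves $\mathcal O$, then $\mathcal A_\iota$ and $\mathcal A_{\iota'}$ are incompatible. Otherwise
\begin{align*}
\Prob(\mathcal A_\iota\cap\mathcal A_{\iota'})=\Prob(\mathcal A_\iota)^2\prod_{i\in\mathcal O}\frac{(n)_{k_i}}{q_i}.
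\end{align*}
In the latter case, if $\mathcal O$ is nonempty, then $\sum_{i\in\mathcal O}k_i\le|\mathcal O|-1$, because these edges form a forest on $\mathcal O$. The proportion of pairs with a given $\mathcal O$ is at most $N^{-|\mathcal O|}$. The number $\mathcal N$ of events $\mathcal A_\iota$ that occur therefore satisfies
\begin{align*}
\frac{\E\mathcal N^2}{(\E\mathcal N)^2}\le1+\frac{C}{n\prod_iq_i}\to1 .
\end{align*}
Hence $\Prob(\mathcal N\ge1)\to1$. Applying this to $h$ disjoint choices of $V_1,\dots,V_v$ proves (b).
\end{proof}

\end{document}
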